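# Logical Evaluation under Binders: Complete and Terminating Search for Simply Typed Equational Proofs in Transparent Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Proof by Logical Evaluation (PLE), the SMT-based proof search of Vazou et al., to the simply typed λ-calculus. The new algorithm, λPLE, unfolds definitions and compares functions underneath binders. We assume total definitions and hypotheses that equate only values of base type. We prove that λPLE is sound, and that in every *transparent* (inhabited or SMT-inconsistent) environment it terminates and finds every equational proof. Such proofs may use β, η, extensionality, SMT steps, and folding or unfolding at any term whose guards have been proved. For whole inductive proofs whose branch conditions are first-order and mention no reflected function, we obtain all three guarantees without assuming transparency. Finally, we show that no algorithm keeps the three guarantees if transparency is dropped for single queries, if one arbitrary case split is allowed, or if hypotheses may equate functions. The same construction shows that the original guarantees, read literally, cannot hold together.

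## 1 Introduction

There are two established ways to check that functional programs are equal. A type-theoretic prover normalizes them, which handles λ-abstractions well but knows little about arithmetic or the hypotheses in scope. An SMT solver decides arithmetic under hypotheses, but cannot evaluate a function or look inside a λ.

Vazou et al. [2018] connect the two with PLE, which unfolds a call whenever the solver can prove one of its guards. Their main result has three parts: PLE is sound, it is complete for equational proofs, and it terminates in transparent environments. That result concerns a first-order logic in which definitions contain no λ. For λ-terms they add selected α- and β-instances, without a completeness guarantee, and leave extensionality to the user. PLEX [Ferrarini et al. 2026] adds β-reduction and η-expansion to the search, and is proved sound and terminating. We know of no completeness theorem for higher-order logical evaluation.

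This paper proves one. We make three contributions.

**1. Higher-Order Completeness.** We give an algorithm, λPLE, for simply typed terms of any order, over total definitions and any structure with a decidable quantifier-free theory. It is sound in all environments. In transparent environments it terminates and is complete for βη-equational logic extended with guarded definitions and SMT steps (§ 3, § 4). The intermediate terms of a proof are arbitrary and need not be related to the goal. On first-order inputs, λPLE proves everything that PLE proves, in every environment.

**2. Whole Proofs without Transparency.** An induction hypothesis can make an environment non-transparent. We show that checking a *whole* inductive proof with λPLE is nevertheless sound, complete and terminating, provided that its branch conditions are first-order and mention no reflected function (§ 5).

**3. Limits.** We prove that the guarantees are lost, for every algorithm, if we drop transparency for single queries, allow one arbitrary case split, or admit hypotheses that equate functions (§ 6). We also show that the completeness theorem of Vazou et al. is false as printed, and that no sound procedure can be both complete and terminating in their literal sense. Our notion of equational proof is therefore a repair of theirs as well as an extension.

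Our types are simple, and our datatypes contain no functions. The results are theoretical: we have not implemented λPLE.

## 2 Overview

We begin with an example of evaluation under a binder, and then explain why the notion of proof needs care.

### 2.1 Evaluating under a Binder

Consider the usual `map` together with

```
iter n g x | n ≤ 0 = x
           | n > 0 = iter (n-1) g (g x)
```

Under the hypothesis n ≥ 2, we wish to prove

```
map (iter n (λy. y+k)) xs = map (λx. iter (n-2) (λy. k+y) (x+2k)) xs
```

Nothing is known about `xs`, so neither call to `map` unfolds, and PLE stops.

**Unfolding.** λPLE also collects the calls that lie under binders, such as `iter n (λy. y+k) z` for a variable z. The hypothesis lets it unfold this call twice, reaching `iter (n-1-1) (λy. y+k) (z+k+k)`.

**Comparing.** λPLE compares applications with the same head by applying their functional arguments to fresh variables. Arithmetic identifies the call just reached with `iter (n-2) (λy. k+y) (z+2k)`. A second comparison then identifies the two calls to `map`.

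**Renaming.** Comparison can loop even when there are no definitions. To compare F (λx. F (λy. G x y)) with its subterm F (λy. G z₁ y), we apply both arguments to a fresh z₂. This exposes F (λy. G z₂ y), which must be compared in turn. λPLE keeps its terms and facts closed under renaming, so the whole sequence is represented by one term.

### 2.2 What Is an Equational Proof?

Vazou et al. [2018, § 6.2] define a relation t ↠ t′ by reflexivity and one further rule. From t ↠ t″ one may infer t ↠ t′ if the solver proves v = t′ from the hypotheses, the equation v = t″, and one round of unfolding of their calls. An equation has a proof if its sides are related by ↠ to SMT-equal terms. Now take

```
zero b | b  = 0
       | ¬b = 0
```

With no hypotheses, their rule gives

zero x ↠ zero x + (zero true − zero true) + (zero false − zero false) ↠ 0.

The second step unfolds the two new calls, and the solver splits on x. Yet PLE returns false on zero x = 0, because neither guard is valid for x. This contradicts their completeness theorem. The gap is in their Congruence lemma, which asserts that an SMT-equal term contains no essentially new calls.

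Theorem 6.1 shows that the trick can simulate any computation. It combines calls invented by the proof with the congruence *axiom* s = t ⇒ f s = f t, whose premise the solver may split on. We keep invented calls, since equational reasoning uses them freely. We take congruence as a *rule*, as equational logic does: first prove s = t, then conclude f s = f t.

## 3 A Calculus of Equational Proofs

### 3.1 Syntax

Fix a many-sorted structure M with non-empty carriers and a decidable quantifier-free theory. It has a sort Bool, the Boolean connectives, and equality at each sort. Integers with linear arithmetic and algebraic datatypes are the standard example. The sorts of M are our *base types*.

**Terms.** Terms are simply typed λ-terms over four kinds of symbols:

- the *operations* o of M;
- finitely many *reflected functions* f;
- *parameters*, which stand for the program variables in scope;
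- *variables*, infinitely many of each type, which are the only symbols that λ binds.

We identify terms up to αβη and write them in η-long normal form. So every term is λx̄. t with t of base type. A term of base type is either o(t̄) or an *atom* h s̄, whose head h is not an operation. An atom is a *call* if h is reflected, and is *first-order* if all its arguments have base type.

A *formula* is a term of type Bool, and a term is *closed* if it has no free variables. For s and t of the same type, s ≐ t denotes the formula s z̄ = t z̄, where z̄ are distinct fresh variables that saturate both terms.

**Renamings.** A *renaming* is a type-preserving map from variables to variables. It need not be injective. We write At(t) for the set of all renamings of the atoms that occur in t, at any depth and also under binders. Thus At(tρ) ⊆ At(t) for every renaming ρ, and At(t z̄) = At(t) for distinct fresh z̄.

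**Entailment.** We write E ⊨ q if q follows in M from a finite subset of E, when each outermost atom is read as an unknown of its sort. Entailment is preserved by uniformly replacing outermost atoms with terms of the same sort, and in particular by renaming. If E is closed under permutations of variables, then E ⊨ s ≐ t does not depend on the choice of z̄.

### 3.2 Definitions and Environments

Each reflected function has finitely many *clauses*

f x̄ | e₁, …, eₖ = eₖ₊₁.

Here f x̄ has base type, e₁, …, eₖ are the *guards*, and eₖ₊₁ is the *body*. These *components* contain no parameters, and their free variables are among x̄. For a call a = f s̄ we write e[a] for e[s̄/x̄].

A function type denotes the set of all functions between its domain and range. We assume throughout that the definitions are total in the following sense.

**Definition 3.1 (Total).** Each reflected function has a meaning, and there is a well-founded order ≺ on pairs (f, d̄) of a reflected function and argument values, such that the following hold at all values d̄ of x̄.

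- **(T1)** If all guards of a clause are true, so is its equation.
- **(T2)** At most one clause of f has all its guards true.
- **(T3)** If e₁, …, eⱼ₋₁ are true, then every call g r̄ in eⱼ satisfies (g, value of r̄) ≺ (f, d̄), for all values of the variables bound around that call.

The algorithm is not given ≺, and the decrease need not be provable by the solver. Clauses need not be exhaustive, so preconditions can be written as guards. Primitive recursion at every simple type satisfies the definition.

**Environments.** An *environment* Φ is a finite set of closed formulas. These may contain λs and higher-order parameters, but equality is available only at base types. A *store* θ gives values to the parameters. A formula *holds at* θ if it is true for all values of its variables. If E holds at θ and E ⊨ q, then q holds at θ.

An *inhabitant* of Φ is a store at which Φ holds. A goal is *valid* under Φ if it holds at every inhabitant. We call Φ *inconsistent* if false is entailed by Φ together with the congruence axioms s̄ = t̄ ⇒ h s̄ = h t̄ for the first-order atoms of Φ. Following Vazou et al., Φ is *transparent* if it is inhabited or inconsistent.

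### 3.3 Equational Proofs

The judgment Φ ⊢ s ≡ t, at any type, is generated by the following rules.

| Rule | Premises | Conclusion |
|---|---|---|
| Refl | none (terms are taken up to αβη) | s ≡ s |
| Sym | s ≡ t | t ≡ s |
| Trans | r ≡ s and s ≡ t | r ≡ t |
| App | s ≡ s′ and t ≡ t′ | s t ≡ s′ t′ |
| Lam | s ≡ t | λx. s ≡ λx. t |
| Hyp | q ∈ Φ | q ≡ true |
| Def | eⱼ[a] ≡ true for all guards of a clause for the call a | a ≡ eₖ₊₁[a] |
| Smt | sᵢ ≡ tᵢ at base types, where {sᵢ = tᵢ}ᵢ ⊨ s = t | s ≡ t |

We write Φ ⊢ p for Φ ⊢ p ≡ true. Extensionality follows from Lam and η, and folding follows from Def and Sym. No rule restricts the terms that a proof may introduce.

## 4 Complete Verification: λPLE

We now define λPLE and prove it sound (§ 4.1), complete (§ 4.2) and terminating (§ 4.3). The proofs of the lemmas are in Appendix A.

### 4.1 Algorithm

A *state* consists of a set A of atoms and a set E of formulas, called *facts*. Both are closed under renaming. For an environment Φ and a goal formula p, the initial state is A = At(Φ) ∪ At(p) and E = Φ.

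A *round* applies the following two rules wherever their premises hold in the current state. Everything is added together with all its renamings.

> **Unfold.** Take a call a ∈ A, a clause for a with k guards, and j ≤ k+1. If E entails e₁[a], …, eⱼ₋₁[a], add At(eⱼ[a]) to A. If moreover j = k+1, add a = eₖ₊₁[a] to E.
>
> **Compare.** Take a = h s̄ and a′ = h t̄ in A. Let χ be a conjunction, possibly empty, of distinct equations between base-type subterms of a and a′ that mention no variable bound in a or a′. If E ⊨ χ ⇒ (sᵢ ≐ tᵢ) for every i, add χ ⇒ a = a′ to E.
>
> **λPLE(Φ, p).** If E ⊨ p, return true. Otherwise perform a round. If it added nothing, return false. Otherwise repeat.

Call a term t *local* if At(t) ⊆ A. The goal, all atoms of A and all facts are local in every state.

Compare with empty χ is the congruence rule, and completeness needs only this case. The other cases recover the congruence reasoning of an SMT solver. In particular, taking χ to be s̄ = t̄ adds the congruence axioms for all first-order atoms of A.

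**Lemma 4.1 (Effectiveness).** In each state, A and E are the renamings of finite sets. The relation E ⊨ q is decidable, and the next state is computable.

**Theorem 4.2 (Soundness).** Every fact holds at every inhabitant of Φ. Hence, if λPLE(Φ, p) returns true, then p is valid under Φ.

*Proof.* We use induction on the rounds. Holding at θ is preserved by renaming and entailment. Unfold is justified by (T1). For Compare, fix values of the variables that make χ true. The variables z̄ in sᵢ ≐ tᵢ are fresh, so sᵢ z̄ = tᵢ z̄ for all their values. Thus sᵢ and tᵢ have the same value, and so do a and a′. ∎

**The Limit State.** Let the rounds continue regardless of the goal, and take the union of all states. Entailment uses finitely many facts, so this *limit state* is closed under both rules. Moreover, λPLE returns true exactly when the facts of the limit state entail p.

**Proposition 4.3 (PLE Is Subsumed).** Suppose that Φ, p and the clauses contain only first-order atoms, and that p is closed. If PLE returns true, using a solver for M with uninterpreted functions, then so does λPLE.

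*Proof.* Let (A, E) be the limit state. If the solver proves a local formula from facts in E, then E entails that formula. Indeed, E contains the relevant congruence axioms, and an assignment to atoms that satisfies them extends to an interpretation of their heads [Ackermann 1954].

We show by induction that each equation added by PLE lies in E. PLE unfolds a call a that occurs in p or in an earlier fact, so a ∈ A. It does so when the solver proves all guards of a clause. For j = 1, …, k in turn, Unfold makes eⱼ[a] local, and so E entails it. Unfold then adds the equation. Finally, p is local. ∎

### 4.2 Completeness

Our plan is to define a normal form for *all* terms, using only what λPLE has learned about local ones. We show that proofs respect this normal form, and that λPLE can already equate each local term with its normal form. Until Theorem 4.10, fix an inhabitant θ of Φ and let (A, E) be the limit state.

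**Exposed Components.** Choose one default value of each type. Let ⟦t⟧ be the value of t at θ when every variable takes its default. Then ⟦tρ⟧ = ⟦t⟧ for every renaming ρ. A component eⱼ of a clause is *exposed* at a call a if ⟦eᵢ[a]⟧ is true for all i < j. No component is exposed at an atom that is not a call.

**Lifting.** Let ∼ be a relation between terms of the same base type. We extend it to function types in two ways:

- s ∼ t if s z̄ ∼ t z̄ for all distinct fresh z̄ that saturate both terms;
- s ≈ t if s u ≈ t u′ whenever u ≈ u′, where ≈ is ∼ at base types.

We call ∼ *compatible* if it satisfies two conditions.

- **(C1)** If s̄ ∼ t̄, then o(s̄) ∼ o(t̄).
- **(C2)** For atoms a = h s̄ and a′ = h t̄, if s̄ ∼ t̄ and e[a] ∼ e[a′] for every e exposed at a, then a ∼ a′.

**Lemma 4.4 (Lifting).** Let ∼ be compatible. Then s ≈ t implies s ∼ t. Moreover, tγ ≈ tγ′ for every term t and all substitutions γ, γ′ related pointwise by ≈. In particular, t ≈ t.

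We use this lemma twice. Its first use is to justify an induction principle. For an atom a = h s̄, write a → b if b ∈ At(sᵢ) for some i, or b ∈ At(e[a]) for some e exposed at a. We call b a *successor* of a.

**Lemma 4.5 (Descent).** Every successor of a renaming of a is a successor of a. There is no infinite chain a₀ → a₁ → ⋯.

**Congruence for All Atoms.** Let E₀ = E. Call two atoms h s̄ and h t̄, local or not, *n-congruent* if Eₙ ⊨ sᵢ ≐ tᵢ for all i. Define

Eₙ₊₁ = E ∪ { a = a′ : a and a′ are n-congruent },  E⁺ = ⋃ₙ Eₙ.

**Lemma 4.6 (Conservativity).** E⁺ is closed under permutations of variables and holds at θ. If E⁺ ⊨ sᵢ ≐ tᵢ for all i, then E⁺ ⊨ h s̄ = h t̄. If q is local and E⁺ ⊨ q, then E ⊨ q.

**Normal Forms.** The map ⌊·⌋ commutes with λ and with operations. A call a *fires* a clause if the tests E⁺ ⊨ ⌊eⱼ[a]⌋ succeed for j = 1, …, k, taken in order and stopping at the first failure. For an atom a = h s̄ we put

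- ⌊a⌋ = ⌊eₖ₊₁[a]⌋ if a fires a clause with body eₖ₊₁;
- ⌊a⌋ = h ⌊s̄⌋ otherwise.

This map is used only in the proof, and the algorithm never computes it.

**Lemma 4.7 (Normal Forms).** The map ⌊·⌋ is well defined. It commutes with permutations of variables and introduces no free variables, and t ≐ ⌊t⌋ holds at θ. Every component that the definition consults at a is exposed at a.

**Lemma 4.8 (Locality).** If t is local, then E⁺ ⊨ t ≐ ⌊t⌋.

The next lemma is the second use of Lifting. It accounts for all the non-local terms of a proof.

**Lemma 4.9 (Derivations).** If Φ ⊢ s ≡ t, then E⁺ ⊨ ⌊s⌋ ≐ ⌊t⌋.

**Theorem 4.10 (Completeness).** If Φ is transparent and Φ ⊢ p, then λPLE(Φ, p) returns true.

*Proof.* If Φ is inconsistent, then after one round the facts include its congruence axioms, and so entail every formula. Otherwise Φ is inhabited. Lemma 4.9 gives E⁺ ⊨ ⌊p⌋. Since p is local, Lemma 4.8 gives E⁺ ⊨ p, and Lemma 4.6 gives E ⊨ p. ∎

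Transparency is needed for this theorem. Define g x = x − 1 by two clauses with guards x > 5 and x ≤ 5. Define f x = 1 + f (g x) for x > 0, and f x = 0 otherwise. From the hypotheses n > 0 and g n = n one can derive f n ≡ 1 + f n, and hence false. But λPLE, given the goal false, never considers f.

### 4.3 λPLE Terminates

As in the original argument, an inhabitant bounds the search. Here it must also bound the calls under binders and the facts produced by comparison.

**Theorem 4.11 (Termination).** If Φ is transparent, then λPLE(Φ, p) terminates.

*Proof.* The inconsistent case ends after at most one round, as above. So let θ inhabit Φ. Let R be the set of atoms reachable by zero or more → steps from the initial atoms, together with their renamings. The set R is closed under →, by Lemma 4.5.

The successors of an atom a are the renamings of finitely many successors b₁, …, bₘ. By Lemma 4.5, the successors of a renaming of bᵢ are successors of bᵢ. Well-founded induction therefore shows that the atoms reachable from a lie among the renamings of a finite set. So the same is true of R. It follows that R and R × R have finitely many orbits under permutations of variables.

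By Theorem 4.2, guards entailed by the facts hold at θ. So Unfold adds only atoms of exposed components, and A ⊆ R in every state.

Each atom of R gives rise to finitely many Unfold facts, and each pair to finitely many Compare facts. Hence all facts that can ever be added, with their renamings, also form finitely many orbits. A round that changes the state adds a whole orbit of atoms or facts, so there are only finitely many such rounds. ∎

**Corollary 4.12 (Decidability).** For inhabited Φ, the relation Φ ⊢ p is decidable.

*Proof.* Restrict Compare to empty χ. The proofs of Theorems 4.10 and 4.11 for inhabited Φ are unchanged. Conversely, every fact is now derivable. Entailment is simulated by Smt, Unfold by Def, and both Compare and renaming by Lam and App. So the restricted algorithm returns true exactly when Φ ⊢ p. ∎

## 5 Whole Proofs without Transparency

In a refinement type system, a proof is a total function. It branches on its arguments and calls lemmas, including itself. Each branch yields one verification condition. We now check these conditions together.

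**Scripts.** A formula is *plain* if it is closed and all its atoms are first-order with a parameter as head. A *script* consists of closed formulas P₁, …, Pₘ, called *lemmas*, each with finitely many *branches* (π, H). Here π is a plain formula. The finite set H contains *instances* of lemmas, obtained by substituting closed terms of any type for their parameters. The branch (π, H) of Pᵢ yields the query with environment {π} ∪ H and goal Pᵢ.

We assume that the script is *total*, meaning that:

1. for every lemma and store, the condition π of some branch holds;
2. there is a well-founded order on pairs of a lemma and a store such that, whenever a branch condition of Pᵢ holds at θ, each instance in that branch evaluates at θ to a pair below (Pᵢ, θ).

The *checker* interleaves the runs of λPLE on all the queries. It rejects as soon as one returns false, and accepts once all have returned true.

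**Theorem 5.1 (Whole Proofs).** The checker terminates on every total script. If it accepts, every lemma holds at every store. If every query has an equational proof, it accepts.

*Proof.* Suppose first that some lemma fails at some store. Choose a minimal such pair (Pᵢ, θ), and a branch whose condition holds at θ. By minimality its instances hold at θ. So θ inhabits the environment of that query and falsifies its goal. By Theorems 4.11 and 4.2, that run returns false. The checker therefore rejects, even if other runs diverge. By Theorem 4.10, this query has no equational proof.

Suppose instead that all lemmas hold at all stores. Then so do all their instances. Consider a branch (π, H). If {π} is inconsistent, so is {π} ∪ H. Otherwise some assignment to the atoms of π satisfies π and its congruence axioms. Since π is plain, the assignment extends to a store, which inhabits {π} ∪ H. So every query is transparent, and Theorems 4.10 and 4.11 apply to all of them. ∎

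For example, the goal zero x = 0 of § 2.2 is proved by a script with the two branches x and ¬x.

## 6 Limits of Complete Verification

The restrictions above are not peculiar to λPLE. Call a procedure *sound* if it returns true only on valid goals.

**Theorem 6.1 (Limits).** There are fixed total first-order definitions over linear integer arithmetic for which no sound procedure has any one of the following properties.

- **(a) No transparency.** It terminates on all queries, and returns true whenever Φ is inhabited and PLE returns true.
- **(b) One case split.** When Φ is empty it terminates, and returns true on each p such that {q} ⊢ p and {¬q} ⊢ p for some closed formula q.
- **(c) The printed calculus.** When Φ is empty it terminates, and returns true on each equation that has a proof in the sense recalled in § 2.2.
- **(d) Equations between functions.** When Φ and Hyp are extended with equations at type Int → Int, it terminates and is complete on all inhabited environments.

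The proof is in Appendix B. Part (a) implies that PLE itself diverges on some queries. Part (b) shows that Theorem 5.1 cannot be extended to arbitrary branch conditions. Part (c) shows that the gap described in § 2.2 cannot be closed by changing the algorithm.

## 7 Related Work

**Logical Evaluation.** Guarded unfolding, transparency and the use of an inhabitant to prove termination are all due to Vazou et al. [2018]. PLEX [Ferrarini et al. 2026] is the closest extension. It also supports dependent pattern matching and higher-order data, which we do not treat, and the guarantees it announces are soundness and termination. REST [Grannan et al. 2022] adds terminating rewriting with user lemmas. It is complementary to our work, in which the script supplies the lemma instances.

**SMT-Based Unfolding.** Suter et al. [2011] unfold definitions to obtain a procedure that is complete for counterexamples. Murali et al. [2023] give a completeness theorem for unfolding, with respect to first-order validity and for provably acyclic definitions. Their procedure performs case analyses that ours does not. It is a semi-decision procedure, however, and excludes higher-order functions. Theorem 6.1(b) shows that unrestricted case analysis is incompatible with our termination guarantee.

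**Conversion Modulo Theories.** Breazu-Tannen [1988] combines the simply typed λ-calculus with algebraic theories. Blanqui et al. [2008] and Strub [2010] build first-order decision procedures into conversion for dependent type theory. Blanqui et al. also use hypotheses from the context, and observe that equations between functions endanger decidability. These type theories are far richer than ours, but their recursion is structural. Our definitions may use any well-founded recursion, and their guards are discharged from the hypotheses. Unfolding can then diverge, which is why our theorems rely on an inhabitant.

**Proof Techniques.** Lemma 4.4 is an instance of the method of Tait [1967]. It orders calls by the values of their arguments, as in semantic labelling [Zantema 1995]. Proving an equality algorithm complete by a logical relation follows Coquand [1991] and Harper and Pfenning [2005]. Lemma 4.6 extends the subterm property of congruence closure [Shostak 1978] to binders. Computing with finitely many orbits is standard for nominal sets [Bojańczyk et al. 2014].

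## 8 Conclusions and Future Work

For total, simply typed definitions and transparent environments with base-type equalities, logical evaluation can find every βη-equational proof modulo an SMT theory and still terminate. For total scripts with plain branch conditions, transparency need not be assumed. We leave open the extension to datatypes that contain functions, and to recursion whose termination depends on a refinement of a λ-bound variable. An implementation would also need to enumerate renamings and comparisons lazily.

## A Proofs for λPLE

**Proof of Lemma 4.1.** The initial state consists of the renamings of finite sets. Suppose that this is true of the current state, with E generated by the finite set G.

To decide E ⊨ q, let X contain the free variables of q, and one variable of each type that has a free variable in G. Let ρ fix X and send all other variables of those types into X. If a finite F ⊆ E entails q, then Fρ entails qρ = q. Hence E ⊨ q exactly when the finitely many renamings of G into X entail q. This is a quantifier-free query to M.

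Up to permutation, a renaming of an atom, or of a pair of atoms, is determined by which variables it identifies. So A and A × A have finitely many orbits, and representatives can be listed. The premises of both rules are invariant under permutations. It therefore suffices to apply the rules to the representatives, which yields finitely many new generators. ∎

**Proof of Lemma 4.4.** We proceed in three steps.

*Step 1.* By simultaneous induction on types, we show that:

1. s ≈ t implies s ∼ t;
2. h ≈ h for every variable or parameter h.

For (1), fresh variables satisfy z̄ ≈ z̄ by (2) at the argument types, so s z̄ ∼ t z̄. For (2), s̄ ≈ t̄ gives s̄ ∼ t̄ by (1) at the argument types, so h s̄ ∼ h t̄ by (C2).

*Step 2.* Call a pair (f, d̄) *good* if f s̄ ∼ f t̄ whenever s̄ ≈ t̄ and ⟦s̄⟧ = d̄. Call a term r *safe for* γ if (g, ⟦r̄δ⟧) is good for every call g r̄ in r and every extension δ of γ to the variables bound around that call.

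We claim that if r is safe for γ and γ ≈ γ′, then rγ ≈ rγ′. We use induction on the normal form r.

- Let r = λx. r′ and u ≈ u′. Then r′ is safe for γ[u/x], so the induction hypothesis relates (rγ) u and (rγ′) u′.
- Let r be o(r̄) or h r̄. The induction hypothesis gives r̄γ ≈ r̄γ′. We conclude by (C1) for an operation, by γ(h) ≈ γ′(h) for a variable, by Step 1 for a parameter, and by goodness for a reflected function.

*Step 3.* We show that every pair (f, d̄) is good, by induction on ≺. Let s̄ ≈ t̄ with ⟦s̄⟧ = d̄, and put a = f s̄ and a′ = f t̄. Let e be exposed at a. By (T3), all pairs that arise from calls in e under extensions of [s̄/x̄] lie below (f, d̄). They are therefore good, and e is safe for [s̄/x̄]. Step 2 gives e[a] ∼ e[a′], and Step 1 gives s̄ ∼ t̄. So a ∼ a′ by (C2).

Thus every term is safe for every substitution, and Step 2 applies to all terms. The identity substitution is related to itself by Step 1, which gives t ≈ t. ∎

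**Proof of Lemma 4.5.** For a renaming ρ we have e[aρ] = e[a]ρ, and renaming does not change ⟦·⟧. So the same components are exposed at a and at aρ. The first claim now follows from At(tρ) ⊆ At(t).

Call an atom *accessible* if no infinite chain starts from it. Define s ∼ t to mean that every atom of At(s) is accessible. Condition (C1) is immediate.

The premises of (C2) say that all successors of a = h s̄ are accessible. So a is accessible, and by the first claim so are its renamings. The remaining atoms of At(a) lie in some At(sᵢ). Hence (C2) holds. Lemma 4.4 gives a ∼ a for every atom a, so every atom is accessible. ∎

**Proof of Lemma 4.6.** By induction on n, the sets Eₙ increase and are closed under permutations. They hold at θ, by the argument for Compare in Theorem 4.2. An entailment from E⁺ uses only some Eₙ, which gives the congruence property. Also, n-congruence is an equivalence relation, since the same fresh variables may be used for any three atoms.

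We prove by induction on n that every local formula entailed by Eₙ is entailed by E. This is trivial for n = 0. Assume it for n.

If h s̄ and h t̄ in A are n-congruent, then the formulas sᵢ ≐ tᵢ are local. So E entails them, and by closure under Compare,

(∗) E ⊨ h s̄ = h t̄.

Choose a representative of each n-congruence class, taking it from A when the class meets A. Let r fix the atoms of A and send every other atom to its representative.

Suppose that Eₙ₊₁ ⊨ q with q local, and apply r to the outermost atoms of this entailment. The formula q and the facts in E are unchanged. Each remaining premise a = a′ becomes r(a) = r(a′). If the class of a meets A, then E entails this by (∗). If not, its two sides are identical. Hence E ⊨ q. ∎

**Proof of Lemma 4.7.** We define ⌊a⌋ and prove its properties by induction on →. They extend, through λ and operations, to every term whose atoms have been treated. The choice of bound names is immaterial, by the claims about permutations and free variables.

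The atoms of the arguments of a are successors of a. Suppose that the first j − 1 tests for a clause have succeeded. Since E⁺ holds at θ, so does ⌊eᵢ[a]⌋ for each i < j. By the induction hypothesis, so does eᵢ[a]. Thus eⱼ is exposed at a, its atoms are successors of a, and ⌊eⱼ[a]⌋ is already defined.

If a fires a clause, all its guards hold at θ. By (T2) there is at most one such clause, and by (T1) the equation a = ⌊a⌋ holds at θ. If a fires no clause, this equation follows from the induction hypothesis for the arguments.

Neither case introduces a free variable. Both commute with permutations, because E⁺ is closed under them. ∎

**Proof of Lemma 4.8.** By Lemma 4.7, the formula t ≐ ⌊t⌋ is t z̄ = ⌊t z̄⌋. So the claim for t follows from the claim for the atoms of At(t). We prove it for a = h s̄ ∈ A by induction on →.

Suppose that a fires no clause. The atoms of each sᵢ are successors of a and lie in A, so E⁺ ⊨ sᵢ ≐ ⌊sᵢ⌋. Lemma 4.6 gives E⁺ ⊨ a = h ⌊s̄⌋, as required.

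Suppose that a fires a clause. For j = 1, …, k+1 in turn, assume that E entails e₁[a], …, eⱼ₋₁[a]. By closure under Unfold, eⱼ[a] is local. Its atoms are successors of a, so

E⁺ ⊨ eⱼ[a] = ⌊eⱼ[a]⌋.

If j ≤ k, the successful test then gives E⁺ ⊨ eⱼ[a]. Lemma 4.6 gives E ⊨ eⱼ[a], which is the assumption needed for j+1.

At j = k+1, closure under Unfold puts a = eₖ₊₁[a] in E. Together with the displayed equation, this gives E⁺ ⊨ a = ⌊a⌋. ∎

**Proof of Lemma 4.9.** At base types, let s ∼ t mean E⁺ ⊨ ⌊s⌋ = ⌊t⌋. By Lemma 4.7, at every type s ∼ t means E⁺ ⊨ ⌊s⌋ ≐ ⌊t⌋.

*Compatibility.* Condition (C1) holds because ⌊·⌋ commutes with operations. For (C2), run the tests for a clause at a and at a′ side by side. Each component e reached at a is exposed at a. So e[a] ∼ e[a′], and the two tests have the same outcome.

Thus either a and a′ fire the same clause, or neither fires any. In the first case the body is exposed at a, which gives a ∼ a′. In the second case ⌊a⌋ = h ⌊s̄⌋ and ⌊a′⌋ = h ⌊t̄⌋, and the congruence property of Lemma 4.6 gives a ∼ a′.

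So Lemma 4.4 applies, and ≈ is reflexive. It is symmetric and transitive by induction on types, since ∼ is an equivalence at base types.

*Derivations.* We show, by induction on the derivation of s ≡ t, that sγ ≈ tγ for every substitution γ.

- **Refl, Sym, Trans.** The relation ≈ is an equivalence.
- **App.** This is the definition of ≈ at function types.
- **Lam.** Let u ≈ u′. Then s(γ[u/x]) ≈ t(γ[u/x]) by the induction hypothesis, and t(γ[u/x]) ≈ t(γ[u′/x]) by Lemma 4.4.
- **Hyp.** The formula q is closed and local, and lies in E. Lemma 4.8 gives E⁺ ⊨ ⌊q⌋.
- **Def.** The term aγ is a call, and e[a]γ = e[aγ]. By the induction hypothesis, aγ fires the clause. So ⌊aγ⌋ and ⌊eₖ₊₁[a]γ⌋ are the same term.
- **Smt.** In the entailment that justifies the step, replace each outermost atom b by ⌊bγ⌋. The premises become ⌊sᵢγ⌋ = ⌊tᵢγ⌋, which E⁺ entails by the induction hypothesis. The conclusion becomes ⌊sγ⌋ = ⌊tγ⌋.

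Taking γ to be the identity gives s ≈ t. Lemma 4.4 then gives s ∼ t. ∎

## B Proof of Theorem 6.1

There is a partial computable function with values 0 and 1 such that no decidable set contains all inputs with value 1 and no input with value 0 [Kleene 1952]. Fix a register machine for it, which accepts on value 1 and rejects on value 0.

Configurations c of the machine are tuples of integers. Linear tests acc, rej, G₁, …, Gₗ partition these tuples. Under Gⱼ the next configuration is Dⱼ c for an affine map Dⱼ, and illegal configurations step to themselves. With one clause for each j, define

```
run b n c | acc c                 = 1
          | rej c                 = 0
          | Gj c ∧ ¬b             = 1
          | Gj c ∧ b              = run (n>1) (n-1) (Dj c)

long n c  | acc c ∨ rej c ∨ n ≤ 0 = true
          | Gj c ∧ n > 0          = n > 1 ∧ long (n-1) (Dj c)
```

These definitions are total. For `long`, use the rank max(n, 0). For `run`, use the rank 1 + max(n, 0) if b is true, and 0 otherwise.

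Given an input, let c₀ be its initial configuration and let n be a parameter. Put

q := n > 0 ∧ long n c₀,  p := (run (n>0) n c₀ = 1).

Suppose that the machine halts after T steps. Let c₀, …, c_T be the closed terms for its configurations, obtained by applying the maps Dⱼ. Define the terms n₀ = n, nᵢ₊₁ = nᵢ − 1, b₀ = (n > 0) and bᵢ₊₁ = (nᵢ > 1). Each bᵢ is equivalent to nᵢ > 0.

At the store n = T+1, the formula q holds. At the same store, p holds if and only if the machine accepts.

For each of (a)–(c) we give a query, computable from the input, on which the supposed procedure terminates. It must return true if the machine accepts. By soundness, it cannot return true if the machine rejects. This gives a decidable separating set, which is a contradiction.

**(a)** Take the environment {q} and the goal p. If the machine rejects, the store n = T+1 shows that p is invalid.

If it accepts, the environment is inhabited. For i < T, the facts nᵢ > 0 and long nᵢ cᵢ enable the recursive clause of `long`. Its equation yields nᵢ₊₁ > 0 and long nᵢ₊₁ cᵢ₊₁. So PLE establishes every bᵢ with i ≤ T. It therefore unfolds run bᵢ nᵢ cᵢ for i = 0, …, T, reaches 1, and returns true.

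**(b)** Take the empty environment and the goal q ⇒ p. It is invalid if the machine rejects. If the machine accepts, the steps in (a) are instances of Hyp, Def and Smt, so {q} ⊢ q ⇒ p. Also {¬q} ⊢ q ⇒ p, by Hyp and Smt.

**(c)** Take the empty environment and the goal p. It is invalid if the machine rejects.

If the machine accepts, let t = run b₀ n₀ c₀. One step gives t ↠ t + Σ(u − u), where u ranges over the calls run true nᵢ cᵢ and run false nᵢ cᵢ for i ≤ T. Each of these calls has a valid guard. One round of unfolding therefore gives

- run false nᵢ cᵢ = 1, for i ≤ T;
- run true nᵢ cᵢ = run bᵢ₊₁ nᵢ₊₁ cᵢ₊₁, for i < T;
- run true n_T c_T = 1.

By the congruence axioms, run bᵢ nᵢ cᵢ equals run true nᵢ cᵢ or run false nᵢ cᵢ. Downward induction on i shows that these equations imply run bᵢ nᵢ cᵢ = 1 for every i ≤ T. So a second step gives t ↠ 1, and p has a proof.

**(d)** There is a finitely presented monoid with an undecidable word problem [Post 1947]. Read its generators as parameters of type Int → Int, its words as composites, and its relations as hypotheses. The identity functions inhabit this environment. For words u and w, take the goal u ≐ w.

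If u = w in the monoid, the goal is derivable from the hypotheses by the equivalence and congruence rules. Otherwise, note that the monoid is countably infinite, and identify its elements with the integers. Left multiplication then gives an inhabitant at which u and w differ on the unit, so the goal is invalid. A sound, complete and terminating procedure would therefore decide the word problem. ∎
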